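# Conditional Counterfactual Causal Effects under Monotone Feedback: Generic Identifiability on Graphs without Two-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional counterfactual causal effect (CCCE) of Zhao et al. [2023] attributes an individual's binary outcome to a set of binary causes, by comparing the worlds in which these causes are all on and all off. Their identification theorem requires a known causal order, and so excludes feedback. We replace the order by a known directed graph that may contain cycles, including cycles through the outcome. The mechanisms are arbitrary monotone functions with independent noises, the observed state is their least fixed point, and its distribution is positive. If the graph has no two-cycle, we prove that the observational distribution alone identifies CCCE, for every set of causes and arbitrary evidence, at all parameters outside an algebraic hypersurface. There are no exceptions when the true model is recursive, which recovers the earlier theorem, or when the graph satisfies a condition on its triangles. Conversely, a two-cycle from which the outcome can be reached destroys identifiability at some recursive models.

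## 1 INTRODUCTION

The causes of an event often reinforce one another. An advertisement leads a user to visit a store, the visit leads to a purchase, and a purchase triggers advertising. For one user the sequence begins with the advertisement, and for another it begins with the purchase. Suppose that the record only shows that all three events took place. The advertiser still wants to know whether this user would have bought the item without the advertisement, but no single causal order describes the population.

For one cause and one effect, such questions are answered by the probabilities of necessity and sufficiency [Pearl, 2009]. Lu et al. [2023] introduced posterior causal effects for several dependent causes. Zhao et al. [2023] proposed CCCE, which handles a set of causes jointly and allows any observed variables as evidence. Their main theorem identifies CCCE under no confounding and monotonicity, given a causal order, and they named the relaxation of the known order as future work. The order is used twice: it makes each mechanism's success probability an observable conditional probability, and it allows counterfactual terms to be removed one variable at a time. Neither step is available on a cycle.

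In this paper, we show that the transitivity of the order can be dropped. We only need to know, for each pair of variables, one direction in which there is no direct effect. Equivalently, we are given a directed graph without two-cycles. We keep independent noises, monotonicity and positivity, and we let the variables start at zero and switch on until nothing changes. Under these conditions, CCCE is identifiable from observational data

- for almost all parameters, on every such graph;
- for every recursive true model, even if the given graph has cycles and recursiveness is not known in advance;
- for all parameters, on a class of graphs that contains the acyclic graphs and the graphs without transitive triangles.

No parametric form, instrument, time stamp or experiment is used. We also show that the second statement, and the first when required of all subgraphs, characterize the absence of two-cycles among the outcome and its ancestors.

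Section 2 gives the notation and reviews related work. Section 3 defines CCCE under feedback. Section 4 proves the identifiability results. Section 5 works through an example, and Section 6 concludes.

## 2 PRELIMINARY

### 2.1 NOTATION

Let $X_1,\dots,X_p$ be binary causes and $Y$ a binary outcome. Put $n=p+1$, $X_n=Y$ and $N=\{1,\dots,n\}$. We record their values by the *active set* $\mathcal A=\{i:X_i=1\}$, and write $P(A)=\mathrm P(\mathcal A=A)$. Let $\mathbf Z$ be discrete variables that affect none of $X_1,\dots,X_n$, and let $\mathbf V=(X_1,\dots,X_n,\mathbf Z)$. *Evidence* is an event $\mathbf W=\mathbf w$ of positive probability, where $\mathbf W\subseteq\mathbf V$ may be empty. We abbreviate $B\cup\{i\}$ and $B\setminus\{i\}$ as $B+i$ and $B-i$.

Let $G$ be a directed graph on $N$ without self-loops, with parent sets $\mathrm{pa}(i)$ and child sets $\mathrm{ch}(i)$. An edge permits a direct effect but does not require one. The graph is *simple* if it has no two-cycle $i\to j\to i$. A *strong component* is a maximal set of mutually reachable vertices. Edges $k\to i$, $i\to j$ and $k\to j$ form a *transitive triangle* with *middle* $i$. A causal order corresponds to the simple graph with edges $i\to j$ for all $i<j$.

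### 2.2 RELATED ATTRIBUTION METHODS

The closest result is Theorem 3 of Zhao et al. [2023], described above. Maiti et al. [2025] studied the identification of more general counterfactuals under monotonicity. Zhou and Sun [2026] removed monotonicity and obtained sharp bounds for causally ordered finite variables, given a complete record. Park and Lee [2026] gave a complete algorithm for counterfactual identification when only a Markov equivalence class is known. All of these works assume a recursive model. Bongers et al. [2021] developed the general theory of structural models with cycles.

The dynamics that we use are those of the general threshold model of Kempe et al. [2003], with spontaneous activation in place of a seed set. They also select the minimal equilibrium of a supermodular game [Graham and Pelican, 2023]. Lemma 1 and Equation (8) below are versions of the triangular equations and Wald identity for epidemics of Ball [1986]. Lemma 2 uses the idea of growing a cascade in stages [Mossel and Roch, 2010]. We prove these facts in the form that we need. Identifiability has been studied for parametric cascade models, with latent nodes [Feng and Chen, 2021] or from time-ordered traces [Kagan et al., 2024]. Here the monotone mechanisms are unrestricted and only the final state is observed.

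Simple graphs are known to be important in linear models. Améndola et al. [2020] showed that linear Gaussian models on simple graphs have the expected dimension. Dettling et al. [2023] showed that continuous Lyapunov models with known diagonal volatility are globally identifiable exactly on simple graphs. These results suggested our graphical condition, but our proofs do not use them.

## 3 DEFINITION OF CCCE UNDER FEEDBACK

Each variable has a mechanism
$$F_i(B)=f_i(B\cap\mathrm{pa}(i),\epsilon_i)\in\{0,1\},\qquad B\subseteq N,$$
which is its response when the variables in $B$ are on. The noise $\epsilon_i$ is fixed for each individual. Put $F(B)=\{i:F_i(B)=1\}$, and let $\mathbf Z=f_{\mathbf Z}(\mathcal A,\epsilon_{\mathbf Z})$.

If $F$ is monotone, the sequence
$$\varnothing\subseteq F(\varnothing)\subseteq F(F(\varnothing))\subseteq\cdots$$
stops at a fixed point, denoted by $\operatorname{lfp}F$. By induction along the sequence,
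$$F(B)\subseteq B\quad\Longrightarrow\quad\operatorname{lfp}F\subseteq B. \tag{1}$$
Thus $\operatorname{lfp}F$ is the least fixed point. The same set is reached if variables are switched on one at a time, in any order allowed by their mechanisms, until none can be added.

**Definition 1.** For $S\subseteq\{1,\dots,p\}$, let $\mathcal A^1_S$ and $\mathcal A^0_S$ be the active sets when the mechanisms in $S$ are replaced by the constants $1$ and $0$, respectively. Then
$$\mathrm{CCCE}(\mathbf X_S\Rightarrow Y\mid\mathbf W=\mathbf w)=\mathrm P(n\in\mathcal A^1_S\mid\mathbf W=\mathbf w)-\mathrm P(n\in\mathcal A^0_S\mid\mathbf W=\mathbf w).$$

On an acyclic graph the fixed point is unique, and this is the CCCE of Zhao et al. [2023] for the all-on versus all-off contrast on which they focus. In proofs, we also use $\mathcal A^0_K$ for sets $K$ that contain $n$.

## 4 IDENTIFIABILITY OF CCCE UNDER FEEDBACK

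After stating the assumptions (Section 4.1), we express CCCE through the marginal response probabilities of the mechanisms (Section 4.2). We then recover these probabilities from observational data (Section 4.3), and give the general result (Section 4.4).

### 4.1 ASSUMPTIONS

**Assumption 1** (No confounding). The noises $\epsilon_1,\dots,\epsilon_n,\epsilon_{\mathbf Z}$ are mutually independent.

**Assumption 2** (Monotone activation).

(a) $F_i(B)\le F_i(B')$ for all $i$ whenever $B\subseteq B'$.

(b) With or without intervention, the active set is the least fixed point of the mechanisms in force.

**Assumption 3** (Positivity). $P(A)>0$ for all $A\subseteq N$.

Assumptions 1 and 2(a) are the independent noises and the monotonicity of Zhao et al. [2023], and Assumption 3 makes all conditional probabilities in their formulas well defined. Assumption 2(b) is automatic without cycles. With cycles, it says that a loop does not switch itself on without a trigger. It suits variables that record whether an event has ever occurred.

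A *model on $G$* is a system of mechanisms satisfying Assumptions 1–3. Its *local probabilities* and odds are
$$q_i(B)=\mathrm P(F_i(B)=0),\qquad o_i(B)=\frac{1-q_i(B)}{q_i(B)}.$$
They depend on $B$ only through $B\cap\mathrm{pa}(i)$. On a cycle, $q_i$ is generally not the conditional probability of $X_i=0$ given its parents, because the parents depend on $\epsilon_i$.

### 4.2 CCCE IN TERMS OF THE LOCAL PROBABILITIES

Let $R(A)$ be the probability that the map $B\mapsto F(B)\cap A$ has least fixed point $A$. This is the probability that all of $A$ switches on without outside help.

**Lemma 1.** *Under Assumptions 1 and 2, for disjoint $A,K\subseteq N$,*
$$\mathrm P(\mathcal A^0_K=A)=R(A)\prod_{i\notin A\cup K}q_i(A), \tag{2}$$
$$R(A)=1-\sum_{B\subsetneq A}R(B)\prod_{i\in A\setminus B}q_i(B). \tag{3}$$

*Proof.* We claim that $\mathcal A^0_K=A$ if and only if

- (α) the map $B\mapsto F(B)\cap A$ has least fixed point $A$, and
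- (β) $F_i(A)=0$ for all $i\notin A\cup K$.

Either side implies (β). Under (β), monotonicity gives $F(B)\setminus K=F(B)\cap A$ for all $B\subseteq A$. The iterations of these two maps from $\varnothing$ therefore coincide, which proves the claim.

Event (α) depends only on $(\epsilon_i)_{i\in A}$, so independence gives (2). For (3), sum the distribution of $\mathcal A^0_{N\setminus A}$ over the subsets of $A$. □

By (3), $R(A)$ is a polynomial in the $q_i(B)$ with $B\subsetneq A$. Hence the distribution of the active set is the polynomial
$$\pi_q(A):=R(A)\prod_{i\notin A}q_i(A). \tag{4}$$
We use the same notation for systems on subsets of $N$.

Assumption 3 holds exactly when all local probabilities lie in $(0,1)$. Indeed, $P(B)>0$ forces $q_i(B)>0$ for $B\subseteq\mathrm{pa}(i)$, and $0<P(\{i\})\le1-q_i(\varnothing)$ forces $q_i(B)\le q_i(\varnothing)<1$. The converse follows from (4) and $R(A)\ge\prod_{i\in A}(1-q_i(\varnothing))$.

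Let $J=\{(i,B):i\in N,\ B\subseteq\mathrm{pa}(i)\}$. The parameter space $\Theta_G\subset\mathbb R^J$ consists of the arrays with entries in $(0,1)$ that are nonincreasing in $B$. It is convex and has nonempty interior. Every $q\in\Theta_G$ comes from a model: take $\epsilon_i$ uniform on $[0,1]$ and $F_i(B)=1\{\epsilon_i>q_i(B)\}$.

The array $q$ generally leaves the joint law of a mechanism's responses undetermined. The next lemma shows that it still determines the joint laws needed for CCCE. Fix $S$. For $C\subseteq N$, define two arrays on the vertex set $N\setminus C$ by
$$q^{C,0}_i(B)=\begin{cases}q_i(C\cup B),&i\in S,\\ q_i(C\cup B)/q_i(C),&i\notin S,\end{cases}\qquad q^{C,1}_i(B)=\begin{cases}0,&i\in S,\\ q_i(C\cup B)/q_i(C),&i\notin S.\end{cases}$$

**Lemma 2.** *Under Assumptions 1–3, $\mathcal A^0_S\subseteq\mathcal A\subseteq\mathcal A^1_S$. For $C\subseteq A\setminus S$ and $D\supseteq A$,*
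$$\mathrm P(\mathcal A^0_S=C,\ \mathcal A=A)=\frac{P(C)}{\prod_{i\in S}q_i(C)}\,\pi_{q^{C,0}}(A\setminus C), \tag{5}$$
$$\mathrm P(\mathcal A^1_S=D\mid\mathcal A=A)=\pi_{q^{A,1}}(D\setminus A). \tag{6}$$

*Proof.* The inclusions follow from (1).

Let $\Phi$ be any monotone map, let $M=\operatorname{lfp}\Phi$, and let $C\subseteq M$. Define $\Phi^C(B)=\Phi(C\cup B)\setminus C$ for $B\subseteq N\setminus C$, and put $L=\operatorname{lfp}\Phi^C$. Since $M\setminus C$ is a fixed point of $\Phi^C$, we have $L\subseteq M\setminus C$. Since $\Phi(C\cup L)\subseteq C\cup L$, (1) gives $M\subseteq C\cup L$. Thus $M\setminus C=\operatorname{lfp}\Phi^C$.

Now condition on $\mathcal A^0_S=C$. By the description (α), (β) of this event, the noises outside $C$ remain independent. Those in $S$ keep their distributions, and each of the others is conditioned on $F_i(C)=0$. By monotonicity,
$$\mathrm P(F_i(C\cup B)=0\mid F_i(C)=0)=q_i(C\cup B)/q_i(C).$$
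So $F^C$ is a system of independent monotone mechanisms with local probabilities $q^{C,0}$. By Lemma 1, which does not need positivity, $\mathcal A\setminus C=\operatorname{lfp}F^C$ has conditional distribution $\pi_{q^{C,0}}$. Also, $\mathrm P(\mathcal A^0_S=C)=P(C)/\prod_{i\in S}q_i(C)$ by (2). This proves (5).

For (6), condition on $\mathcal A=A$ and take $\Phi(B)=F(B)\cup S$. The noises outside $A$ remain independent, each conditioned on $F_i(A)=0$. Hence $\Phi^A$ has local probabilities $q^{A,1}$, and Lemma 1 applies to $\mathcal A^1_S\setminus A=\operatorname{lfp}\Phi^A$. □

**Theorem 1.** *Under Assumptions 1–3, on any directed graph, for any $S$ and any evidence,*
$$\begin{aligned}&\mathrm{CCCE}(\mathbf X_S\Rightarrow Y\mid\mathbf W=\mathbf w)\\&=\sum_{A\subseteq N}\mathrm P(\mathcal A=A\mid\mathbf W=\mathbf w)\Bigg[\sum_{\substack{D\supseteq A\\ n\in D}}\pi_{q^{A,1}}(D\setminus A)-\sum_{\substack{C\subseteq A\setminus S\\ n\in C}}\frac{P(C)\,\pi_{q^{C,0}}(A\setminus C)}{P(A)\prod_{i\in S}q_i(C)}\Bigg].\end{aligned} \tag{7}$$

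*Proof.* By Lemma 2, the bracket is the CCCE given $\mathcal A=A$. On that event $\mathbf W$ is a function of $\epsilon_{\mathbf Z}$, whereas $(\mathcal A,\mathcal A^0_S,\mathcal A^1_S)$ is a function of the other noises. Thus $\mathbf W$ is independent of $(\mathcal A^0_S,\mathcal A^1_S)$ given $\mathcal A$. Averaging over $\mathcal A$ gives (7). □

### 4.3 IDENTIFIABILITY OF THE LOCAL PROBABILITIES

Call $q\in\Theta_G$ *identified* if no other $q'\in\Theta_G$ has $\pi_{q'}=\pi_q$. Primes will mark quantities computed from $q'$. The outcome has no special role in this subsection. For $K\subseteq N$, put
$$u_K(A)=\frac{1\{A\cap K=\varnothing\}}{\prod_{i\in K}q_i(A)}.$$

**Lemma 3.** *Let $q\in\Theta_G$ and $P=\pi_q$. For every $K\subseteq N$,*
$$\sum_AP(A)u_K(A)=1. \tag{8}$$
*If $i\notin B$ and $B\cap\mathrm{ch}(i)=\varnothing$, then*
$$\frac{P(B+i)}{P(B)}=o_i(B)\prod_{j\in\mathrm{ch}(i)}\frac{q_j(B+i)}{q_j(B)}. \tag{9}$$

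*Proof.* By (2), $P(A)u_K(A)=\mathrm P(\mathcal A^0_K=A)$, which gives (8).

In (9), no mechanism in $B$ depends on $X_i$. Hence $B+i$ switches on without outside help if and only if $B$ does so and $F_i(B)=1$. This gives $R(B+i)=R(B)(1-q_i(B))$. Substitute into (4), and note that $q_j(B+i)=q_j(B)$ for $j\notin\mathrm{ch}(i)$. □

If $G$ is simple, then (9) holds for every $(i,B)\in J$, so there is one such equation for each parameter. These equations are nonlinear and are coupled around the cycles. We avoid solving them by describing the pairs of solutions through their ratios.

**Theorem 2.** *If $G$ is simple, there is a nonzero polynomial $h_G$ on $\mathbb R^J$ such that every $q\in\Theta_G$ with $h_G(q)\ne0$ is identified.*

*Proof.* Suppose that $q,q'\in\Theta_G$ are distinct and $\pi_q=\pi_{q'}$. For $a\in J$, put $r_a=q_a/q'_a$, and let $\Delta=\{a:r_a\ne1\}$. Write $r_j(B)$ for $r_{(j,B\cap\mathrm{pa}(j))}$.

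*Step 1: the ratios determine the coordinates in $\Delta$.* For $a=(i,B)\in J$, comparing (9) in the two models gives
$$\frac{o'_i(B)}{o_i(B)}=m_a(r):=\prod_{j\in\mathrm{ch}(i)}\frac{r_j(B+i)}{r_j(B)}. \tag{10}$$
Since $q'_a=q_a/r_a$, the left side equals $(r_a-q_a)/(1-q_a)$. Therefore
$$q_a\,(m_a(r)-1)=m_a(r)-r_a.$$
If $m_a(r)=1$, this forces $r_a=1$. Consequently,
$$m_a(r)\ne1\quad\text{and}\quad q_a=\frac{m_a(r)-r_a}{m_a(r)-1}\qquad\text{for all }a\in\Delta. \tag{11}$$

*Step 2: the ratios satisfy a relation.* Choose $a^*=(i^*,B^*)\in\Delta$ with $|B^*|$ minimal. The polynomial $R(B^*)$ involves only coordinates $(j,B)$ with $|B|<|B^*|$, so $R(B^*)=R'(B^*)>0$. Equality of (4) at $B^*$ then gives $\prod_{j\notin B^*}r_j(B^*)=1$. If $B^*\not\subseteq\mathrm{pa}(j)$, the factor $r_j(B^*)$ equals one by minimality. Hence
$$\prod_{j:\,(j,B^*)\in\Delta}r_{(j,B^*)}=1. \tag{12}$$
The coordinate $r_{a^*}$ occurs exactly once in this product.

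*Step 3: counting dimensions.* Equation (12) expresses $r_{a^*}$ through the other ratios. By (11), $q$ is therefore the value of a rational map $\Psi_{\Delta,a^*}$ at the $|J|-1$ numbers
$$(r_a)_{a\in\Delta\setminus\{a^*\}},\qquad(q_a)_{a\in J\setminus\Delta}.$$
The map depends only on $G$, $\Delta$ and $a^*$, and its denominators are nonzero at this point.

Any $|J|$ real rational functions of $|J|-1$ variables are algebraically dependent. So there is a nonzero polynomial $h_{\Delta,a^*}$ with $h_{\Delta,a^*}\circ\Psi_{\Delta,a^*}=0$, and in particular $h_{\Delta,a^*}(q)=0$. Only finitely many pairs $(\Delta,a^*)$ can arise. Let $h_G$ be the product of their polynomials, or $1$ if none arises. Then $h_G$ vanishes at every parameter that is not identified. □

Theorem 2 gives uniqueness in all of $\Theta_G$, not only near $q$. We next give two cases without exceptional parameters. Both use the following lemma.

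**Lemma 4.** *Let $T\subseteq N-i$, let $g$ be a real function on the subsets of $T$, and let $v(A)>0$ for all $A\not\ni i$. If*
$$\sum_{A\not\ni i}v(A)u_K(A)g(A\cap T)=0\qquad\text{for all }K\subseteq T,$$
*then $g=0$. Here the $u_K$ may be computed from any element of $\Theta_G$.*

*Proof.* Otherwise, choose an inclusion-minimal $C$ with $g(C)\ne0$, and take $K=T\setminus C$. Every nonzero term then has $A\cap T=C$, and so has the sign of $g(C)$. The term $A=C$ is nonzero, a contradiction. □

**Definition 2.** A parameter $q\in\Theta_G$ is *recursive* if there is an acyclic subgraph $H$ of $G$, on the same vertices, such that each $q_i$ depends only on the parents of $i$ in $H$. A simple graph is *peelable* if every nonempty subset $U$ of a strong component has a vertex that is not the middle of a transitive triangle contained in $U$.

Acyclic graphs are peelable. So is every simple graph with no transitive triangle inside a strong component, however its cycles intersect.

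Simple graphs whose strong components have at most four vertices are also peelable. Indeed, a set $U$ violating the definition contains at least $|U|$ transitive triangles. For $|U|\le4$, this forces $|U|=4$ with all four triples transitive. Then $U$ is totally ordered, and its first vertex is not a middle.

**Theorem 3.** *Let $G$ be simple. Then $q\in\Theta_G$ is identified if (a) $q$ is recursive, or (b) $G$ is peelable.*

*Proof.* Let $q'\in\Theta_G$ satisfy $\pi_{q'}=\pi_q=P$.

(a) We use induction on $n$. The case $n=1$ is immediate. Let $s$ have no child in $H$, so that no $q_j$ depends on $X_s$. Applying (9) on $H$ gives $P(A+s)=P(A)o_s(A)$ for every $A\not\ni s$.

Let $K\subseteq\mathrm{pa}(s)$, with parents taken in $G$. Since $G$ is simple, no member of $K$ has $s$ as a parent, and so $u'_K(A+s)=u'_K(A)$. Equation (8) for $q'$, applied to $K$ and to $K+s$, becomes
$$\sum_{A\not\ni s}P(A)u'_K(A)(1+o_s(A))=1=\sum_{A\not\ni s}P(A)u'_K(A)(1+o'_s(A)).$$
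Lemma 4, with $T=\mathrm{pa}(s)$ and $g=o'_s-o_s$, gives $q'_s=q_s$.

By (2), the two models now give the same distribution $P(A)/q_s(A)$ to $\mathcal A^0_{\{s\}}$. This is the active set of the system with $s$ deleted, whose local probabilities are the $q_j(B)$ with $j\ne s$ and $s\notin B$. That restriction of $q$ is recursive. By induction, $q'_j(B)=q_j(B)$ whenever $s\notin B$. For arbitrary $B$, monotonicity then gives
$$q'_j(B)\le q'_j(B-s)=q_j(B-s)=q_j(B).$$
Finally, (8) with $K=\{j\}$ gives
$$\sum_{A\not\ni j}P(A)\left(\frac1{q'_j(A)}-\frac1{q_j(A)}\right)=0.$$
All terms are nonnegative and $P$ is positive, so $q'_j=q_j$.

(b) Suppose that $U=\{i:q_i\ne q'_i\}$ is nonempty. Among the strong components that meet $U$, choose one that cannot be reached from any of the others. Let $N_0$ consist of this component and its ancestors. As $N_0$ contains the parents of its members, $\mathcal A\cap N_0$ is the active set of the subsystem on $N_0$. We may therefore restrict both models to $N_0$, and assume that $U$ lies in one strong component.

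Choose $i\in U$ as in Definition 2, and let $T=\mathrm{pa}(i)\setminus U$. Only children $j\in U$ contribute to the product in (10). No such child has a parent in $\mathrm{pa}(i)\cap U$, by the choice of $i$. Hence $o'_i(A)/o_i(A)=m(A\cap T)$ for some function $m$.

For $K\subseteq T$ we have $u_K=u'_K$. Subtracting the two versions of (8) for $K+i$ gives
$$\sum_{A\not\ni i}P(A)\,o_i(A)\,u_K(A)\,\big(m(A\cap T)-1\big)=0.$$
Lemma 4 gives $m=1$, which contradicts $i\in U$. □

Away from transitive triangles, the solution has a closed form.

**Corollary 1.** *Under Assumptions 1–3, let $G$ be simple and let $i$ be the middle of no transitive triangle. Put $c_i(B)=P(B+i)/P(B)$ for $B\subseteq\mathrm{pa}(i)$. Then*
$$o_i(B)=\frac{c_i(B)\,\mathrm P(X_i=1)}{\sum_{A\not\ni i}P(A)\,c_i(A\cap\mathrm{pa}(i))}. \tag{13}$$

*Proof.* No child of $i$ has a parent in $\mathrm{pa}(i)$, so the product in (9) is the same for all $B\subseteq\mathrm{pa}(i)$. Thus $o_i$ is a constant multiple of $c_i$. Equation (8) with $K=\{i\}$ reads $\sum_{A\not\ni i}P(A)o_i(A)=\mathrm P(X_i=1)$, which determines the constant. □

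### 4.4 A GENERAL IDENTIFIABILITY RESULT UNDER FEEDBACK

We say that *CCCE is identifiable at $q$ relative to $G$* if the following holds. Whenever two models on $G$ have the same distribution of $\mathbf V$, and one has parameter $q$, they have the same CCCE for every $S$ and all evidence. Subgraphs below keep all vertices, and we regard $\Theta_H$ as a subset of $\Theta_G$ for a subgraph $H$.

Before the main theorem, we show what goes wrong on a two-cycle.

**Lemma 5.** *Suppose that $G$ has a two-cycle from which $n$ can be reached, possibly by a path of length zero. Then there are a subgraph $H$ and a cause $i$ with the following property. Every interior point of $\Theta_H$ lies on a nondegenerate curve in $\Theta_H$ along which $\pi_q$ is constant and $\mathrm{CCCE}(X_i\Rightarrow Y)$, with empty evidence, is strictly monotone. The curve has a recursive endpoint.*

*Proof.* Take a shortest path $j=v_0\to\cdots\to v_k=n$ from the two-cycle to $n$, and let $i$ be the other vertex of the two-cycle. The path avoids $i$, so $i\ne n$. Let $H$ consist of this path and the two-cycle.

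Fix an interior point of $\Theta_H$, and let $P_{ab}=\mathrm P(X_i=a,X_j=b)$. The other variables are generated recursively from $(X_i,X_j)$ and their own noises. Thus $\pi_q$ depends on $q_i,q_j$ only through
$$P_{00}=q_i(\varnothing)q_j(\varnothing),\qquad P_{10}=(1-q_i(\varnothing))\,q_j(\{i\}),\qquad P_{01}=(1-q_j(\varnothing))\,q_i(\{j\}).$$
Keeping the other mechanisms fixed, we preserve these three numbers by setting
$$q_i(\varnothing)=t,\qquad q_j(\varnothing)=\frac{P_{00}}t,\qquad q_j(\{i\})=\frac{P_{10}}{1-t},\qquad q_i(\{j\})=\frac{P_{01}t}{t-P_{00}}.$$
This array belongs to $\Theta_H$ exactly when
$$P_{00}+P_{01}\le t\le\frac{P_{00}}{P_{00}+P_{10}}.$$
The two inequalities express the monotonicity of $q_i$ and of $q_j$, respectively, and both are strict at the original point. At the left endpoint $q_i$ is constant, so the parameter is recursive.

After an intervention on $X_i$, the path is a Markov chain. Hence
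$$\mathrm{CCCE}(X_i\Rightarrow Y)=\left(\frac{P_{00}}t-\frac{P_{10}}{1-t}\right)\prod_{l=1}^k\big(q_{v_l}(\varnothing)-q_{v_l}(\{v_{l-1}\})\big).$$
The product is a positive constant, and the first factor is strictly decreasing in $t$. □

The effect with empty evidence is an average of the effects given complete records. Therefore some individual attribution also changes along this curve.

**Theorem 4.** *Let $G$ be a directed graph in which every cause has a directed path to the outcome. Under Assumptions 1–3, the following are equivalent.*

1. *$G$ has no two-cycle.*
2. *CCCE is identifiable relative to $G$ at every recursive $q\in\Theta_G$.*
3. *For every subgraph $H$ of $G$, including $G$ itself, CCCE is identifiable relative to $H$ at Lebesgue-almost every $q\in\Theta_H$.*

*If $G$ is peelable, then CCCE is identifiable at every $q\in\Theta_G$. At the parameters covered by Theorems 2 and 3, the identification formula is (7), with $q$ the unique solution of $\pi_q=P$ in the parameter space. The condition on paths is needed only to deduce statement 1 from the others.*

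*Proof.* By Theorem 1, CCCE is identifiable at every identified $q$, and is given by (7). Subgraphs of simple graphs are simple, and the zero set of a nonzero polynomial has measure zero. So statement 1 implies statement 3 by Theorem 2, and statement 2 by Theorem 3(a). Theorem 3(b) gives the claim for peelable graphs.

If statement 1 fails, apply Lemma 5, keeping the mechanism and noise of $\mathbf Z$ fixed. CCCE is then not identifiable at any interior point of $\Theta_H$, so statement 3 fails. Since $\Theta_H\subseteq\Theta_G$, it is also not identifiable relative to $G$ at the recursive endpoint of the curve. So statement 2 fails. □

When $G$ is the graph of a causal order, every parameter is recursive. Theorem 4 then gives the identifiability in Theorem 3 of Zhao et al. [2023], for the contrast of Definition 1, with no exceptional set.

Two-cycles can be handled if some causes can be switched off experimentally.

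**Corollary 2.** *Under Assumptions 1–3, let $I\subseteq\{1,\dots,p\}$ meet every directed cycle of an arbitrary graph $G$. Then the distribution of $\mathbf V$ and the distributions of $\mathcal A^0_{\{i\}}$, $i\in I$, determine every CCCE.*

*In particular, suppose that $G$ has all edges between causes, all edges into the outcome, and no edge out of it. Then such experiments on a set $I$ of causes determine every CCCE in every model if and only if $|I|\ge p-1$.*

*Proof.* For $i\in I$ and $A\not\ni i$, (2) gives $q_i(A)=P(A)/\mathrm P(\mathcal A^0_{\{i\}}=A)$. For two models that agree on the given distributions, the set $U=\{i:q_i\ne q'_i\}$ therefore avoids $I$ and contains no cycle.

If $U$ is nonempty, choose $i\in U$ with no parent in $U$. Subtract the two versions of (8) for $K+i$, where $K\subseteq\mathrm{pa}(i)$. Lemma 4 with $g=o'_i-o_i$ gives $q'_i=q_i$, a contradiction. Theorem 1 now determines every CCCE.

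In the particular graph, any $p-1$ causes meet every cycle. If two causes $i,j$ lie outside $I$, use the curve of Lemma 5 for $i\rightleftarrows j\to n$. The causes in $I$ are isolated in that subgraph, so their experimental distributions are also constant along the curve. □

The number $p-1$ parallels the bound of Eberhardt et al. [2006] for learning an acyclic graph from single-variable experiments.

## 5 A NUMERICAL EXAMPLE

Let $X_1$ denote advertising, $X_2$ a store visit and $Y$ a purchase, with $X_1\to X_2\to Y\to X_1$. Each mechanism responds with probability $1/3$ when its parent is off and $2/3$ when it is on. By Lemma 1, $P(\varnothing)=8/27$, $P(N)=7/27$, and each of the other six sets has probability $2/27$.

From this distribution, $c_i$ equals $1/4$ with the parent off and $1$ with the parent on. The denominator in (13) is $13/54$, and $\mathrm P(X_i=1)=13/27$. Corollary 1 therefore returns the true odds, $1/2$ and $2$.

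An analyst who assumes the order $(X_1,X_2,Y)$ finds that $\mathrm P(X_2=1\mid X_1)$ equals $2/7$ and $9/13$ at $X_1=0$ and $1$. Similarly, $\mathrm P(Y=1\mid X_1,X_2)$ equals $1/5$, $1/2$ and $7/9$ when zero, one and two causes are on. These probabilities are monotone, so a recursive monotone model fits the data exactly. Table 1 compares the two analyses for a user with $X_1=X_2=Y=1$.

**Table 1:** Exact CCCE given that all three events occurred.

| | Advertising $X_1$ | Visit $X_2$ |
|---|---|---|
| True value, from (13) and (7) | $1/7\approx0.143$ | $3/7\approx0.429$ |
| Recursive formula with order $(X_1,X_2,Y)$ | $143/245\approx0.584$ | $5/14\approx0.357$ |

The true values can be checked directly. Each variable is always on, follows its parent, or is never on, with probability $1/3$ each. Seven equally likely combinations switch on all three variables. The purchase depends on advertising in one of them, and on the visit in three. Ignoring the feedback overstates the role of advertising about fourfold and reverses the ranking of the causes.

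## 6 CONCLUDING REMARKS

We have extended the identification of CCCE from causally ordered variables to monotone systems with feedback. Under independent noises, positivity and least-fixed-point selection, a known graph without two-cycles suffices for almost all parameters. It suffices without exception for recursive true models and on peelable graphs.

We have not determined whether any parameter on a simple graph actually fails to be identified. This matters for a nonrecursive model on a graph that is not peelable, if the model lies in a lower-dimensional part of $\Theta_G$, for instance because some permitted edges have no effect. Theorem 2 need not cover such a model. Also, statement 3 of Theorem 4 concerns all subgraphs, so it does not exclude generic identifiability on a particular graph with two-cycles. Classifying those graphs, and extending the results beyond binary variables, are left for future work.
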